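# A Sharp $\log^{3/2} n$ Threshold for the Studentized Bootstrap Band of the Debiased Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Chen (2019) proposed a variable-width confidence band for a density, obtained by bootstrapping the studentized debiased kernel estimator. They justified it where the density is bounded away from zero. We determine how low the density may be. We take a smooth, compactly supported kernel and a nonrandom, polynomially small bandwidth $h$. The density is at least $\lambda=\lambda_n$ on the region covered, and the local sample size $N=nh^d\lambda$ satisfies $N\gg\log n$. We prove that the coverage tends to its nominal level uniformly over a Hölder class if and only if an explicit bias condition holds and $N\gg\log^{3/2}n$. For a flat density we compute the limiting coverage at the threshold and show that it is one below the threshold. Under the bias condition, the band never undercovers in the limit. Gaussian approximation cannot give these results: if the cube of the debiased kernel has nonzero integral, the Gaussian critical value has limiting coverage zero at the flat density once $N\ll\log^3n$.

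## 1. Introduction

A confidence band for a density should be narrow where the density is small, because a kernel estimator varies less there. The usual way to achieve this is to divide the estimation error by its estimated standard deviation. However, that standard deviation is then estimated from few observations, and a simultaneous band is sensitive to the worst of many such estimates.

Cheng and Chen (2019, Remark 2) construct such a band from the debiased kernel density estimator (KDE), recomputing the standard deviation in each bootstrap sample. Their Appendix B justifies it on a fixed region where the density is bounded below. Their Appendix D reports poor coverage for a density that nearly vanishes in the region covered. Their argument rests on a Gaussian approximation with error $(\log^7n/(nh^d))^{1/8}$.

In this paper, we find the exact range of validity of this band for smooth, compactly supported kernels and nonrandom, polynomially small bandwidths. Let $\lambda$ be a lower bound for the density on the region covered, and put $N=nh^d\lambda$ and $\ell=\log(1/h)$. We assume $N\gg\ell$ throughout.

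As an illustration, take a density that equals $\lambda$ around the region, so that there is no bias. The table gives the limiting coverage at nominal level $1-\alpha$. Here $v_M>0$ is an explicit constant of the debiased kernel $M$, and the last column assumes $\int M^3\ne0$.

| Local sample size | Bootstrap critical value | Gaussian critical value |
|---|---|---|
| $\ell^{3/2}\ll N\ll\ell^3$ | $1-\alpha$ | $0$ |
| $N\sim c_0\ell^{3/2}$ | $(1-\alpha)^{\exp(-4d^3v_M/c_0^2)}$ | $0$ |
| $\ell\ll N\ll\ell^{3/2}$ | $1$ | $0$ |

*Main Contributions.* Under the assumptions of Section 4:

- We prove that, when the bias is negligible, the band is asymptotically conservative for $N\gg\ell$ and asymptotically exact for $N\gg\ell^{3/2}$ (Theorem 1).
- We compute the coverage through the transition. If $\int M^3\neq0$, the transition occurs even for one fixed $C^\infty$ density at the conventional bandwidth (Theorem 2).
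- We show that the bias condition is also needed, which gives a necessary and sufficient condition for uniform exactness (Theorems 3 and 4).
- We show that the bootstrap remains exact in a range where Gaussian calibration fails (Theorem 5).

*Related Work.* The estimator and its studentization come from Calonico et al. (2018). Hall (1993) studied bootstrap bands by Edgeworth expansion. Most later theory uses Gaussian approximation or coupling (Chernozhukov et al., 2014, 2016; Cattaneo et al., 2026). For maxima of finitely many sums, general bounds require the sample size to exceed the fifth power of the log-dimension (Chernozhukov et al., 2022), or about its third power under nondegeneracy (Chernozhukov et al., 2023; Koike, 2024). Three recent preprints treat self-normalized maxima and studentized suprema (arXiv:2612.20356, 2612.33613 and 2612.45061). For many $t$-tests, bootstrap calibration has been justified down to the second power (Fan et al., 2007; Liu and Shao, 2014). We know of no earlier result for bands that reaches the power $3/2$, or that shows it to be necessary.

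The closest antecedent of the exponent concerns a single mean of $N$ observations. Its bootstrap tail has vanishing relative error at deviations of order $o(N^{1/3})$ (Hall, 1990; see also Jing et al., 1994). Our proof uses the exponential tilt behind saddlepoint formulas for Student's statistic (Jing et al., 2004). It also uses the local analysis of high maxima of Pickands (1969), which Rabinowitz and Siegmund (1997) developed for smoothed Poisson fields. The new work is to compare the true and bootstrap fields uniformly over irregular regions and varying densities, and to find the combined effect of the local errors on coverage.

*Outline.* Section 2 reviews the estimator and Section 3 the band. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Debiased Estimator

Let $X_1,\dots,X_n$ be IID with density $p$ on $\mathbb R^d$. For a radial kernel $K$ and fixed $\tau>0$, set $c_K=\int u_1^2K(u)\,du$ and
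$$M(u)=K(u)-\tfrac12c_K\tau^{d+2}(\nabla^2K)(\tau u).$$
Then $\int M=1$, and the moments of $M$ of orders one to three vanish. The debiased KDE and its variance estimator are
$$\hat p(x)=\frac1{nh^d}\sum_{k=1}^nM\Big(\frac{x-X_k}h\Big),\qquad \hat\sigma^2(x)=\frac1{nh^d}\sum_{k=1}^nM^2\Big(\frac{x-X_k}h\Big)-h^d\hat p(x)^2.$$
We write
$$k_j=\int M^j,\qquad v_M=\frac1{9k_2^3}\int\Big(M^3-\frac{3k_3}{2k_2}M^2\Big)^2.$$
If $M$ is continuous and compactly supported, it takes a continuum of values, so $v_M>0$.

## 3. Confidence Bands

Fix $\alpha\in(0,1)$ and a region $S$. Compute $\hat p^*$ and $\hat\sigma^*$ from $n$ draws with replacement from the data. Let $\hat t$ be the conditional $1-\alpha$ quantile of
$$\sup_{x\in S}\sqrt{nh^d}\,\frac{|\hat p^*(x)-\hat p(x)|}{\hat\sigma^*(x)},$$
where a ratio with zero denominator is infinite. The variable-width band is $\hat p(x)\pm\hat t\,\hat\sigma(x)/\sqrt{nh^d}$. We write $\mathsf C_n(p)$ for the probability that it contains $p(x)$ for every $x\in S$.

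## 4. Theoretical Analysis

Fix $0\le\delta_0\le2$ and $L_0>0$, and put $\beta=2+\delta_0$. Let $j$ be the largest integer strictly below $\beta$. The Hölder class $\Sigma(\beta,L_0)$ consists of functions on $\mathbb R^d$ whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $L_0$.

Let $\mathcal P_n$ be the set of compactly supported densities in $\Sigma(\beta,L_0)$ with $p\ge\lambda$ on $S$. Define
$$\ell=\log(1/h),\qquad N=nh^d\lambda,\qquad \eta=\frac{nh^{d+2\beta}\,\ell}{\lambda}.$$

**Assumptions.**

- **(K)** $K$ is a radial $C^\infty$ probability density with compact support.
- **(S)** $S=S_n$ is a nonrandom compact subset of the closed unit ball, with volume bounded away from zero.
- **(H)** $h=h_n$ and $\lambda=\lambda_n$ are nonrandom, $h\le n^{-c}$ for some $c>0$, $0<\lambda\le\lambda_0$, and $N/\ell\to\infty$.

Assumption (S) places no condition on the boundary of $S$. The last part of (H) is the local version of the usual condition $nh^d/\log n\to\infty$.

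The constant $\lambda_0$ serves only to construct examples. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on the ball $B(0,2)$. Fix a $C_c^\infty$ density $p_1\in\Sigma(\beta,L_0/3)$ whose support is disjoint from that of $\chi$. Choose $\lambda_0$ so that $2\lambda_0\chi\in\Sigma(\beta,L_0/3)$ and $4\lambda_0\int\chi\le1$. The *flat density*
$$p^\flat_\lambda=\lambda\chi+\Big(1-\lambda\int\chi\Big)p_1$$
then belongs to $\mathcal P_n$.

### 4.1 Validity

**Theorem 1 (Coverage at low density).** *Assume (K), (S), (H) and $\eta\to0$. Then*
$$\liminf_{n\to\infty}\inf_{p\in\mathcal P_n}\mathsf C_n(p)\ge1-\alpha,$$
*and $\hat t/\sqrt{2d\ell}\to1$ in probability, uniformly over $\mathcal P_n$. If also $N/\ell^{3/2}\to\infty$, then*
$$\sup_{p\in\mathcal P_n}|\mathsf C_n(p)-(1-\alpha)|\to0.\tag{1}$$

The density need not be nearly constant within a kernel window. For example, $S$ may contain the bottom of a narrow quadratic well.

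### 4.2 Lower Bounds

**Theorem 2 (The transition).** *Assume (K), (H) and $N/\ell^{3/2}\to c_0\in[0,\infty]$. Consider either of the following cases.*

*(a) $S$ satisfies (S) and $p=p^\flat_\lambda$.*

*(b) $p(x)\propto\exp\{-1/(1-|x|^2)\}\,1\{|x|<1\}$, $S=\{p\ge\lambda\}$, $h=O(n^{-1/(d+4)})$ and $k_3\ne0$.*

*Then*
$$\mathsf C_n(p)\to(1-\alpha)^{\exp(-4d^3v_M/c_0^2)}.$$
*The limit is read as $1$ when $c_0=0$ and as $1-\alpha$ when $c_0=\infty$.*

The proof explains the direction of the error. At level $t\approx\sqrt{2d\ell}$, the logarithm of a local tail probability contains a skewness term of order $t^3/\sqrt N$. The bootstrap reproduces this term with an asymptotically centered normal error of order $t^3/N$. These errors are exponentiated and then summed over many windows. By convexity, the bootstrap overestimates the number of exceedances.

The condition $k_3\ne0$ holds whenever $K$ has a nonnegative Fourier transform. In that case $M$ has one too, which gives $k_3>0$.

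**Theorem 3 (The bias condition).** *Assume (K), (S), (H) and $N/\ell^{3/2}\to\infty$. If $\liminf\eta>0$, then $\limsup_n\inf_{\mathcal P_n}\mathsf C_n(p)<1-\alpha$. If $\eta\to\infty$, then $\inf_{\mathcal P_n}\mathsf C_n(p)\to0$.*

Together, these results give the exact range.

**Theorem 4 (Necessary and sufficient condition).** *Under (K), (S) and (H), the uniform exactness (1) holds if and only if $\eta\to0$ and $N/\ell^{3/2}\to\infty$. For $h\asymp n^{-1/(d+4)}$, this condition is*
$$\lambda\gg n^{-2\delta_0/(d+4)}\log n\quad(\delta_0<2),\qquad \lambda\gg n^{-4/(d+4)}\log^{3/2}n\quad(\delta_0=2).$$

For fixed $\lambda$ and the conventional bandwidth, the assumption $\delta_0>2/3$ of Cheng and Chen can therefore be relaxed to $\delta_0>0$ for this band. It cannot be relaxed to $\delta_0=0$.

Finally, let $\mathbb G$ be the centered stationary Gaussian field with covariance $(M*M)/k_2$. Let $t_G$ be the $1-\alpha$ quantile of $\sup_{S/h}|\mathbb G|$.

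**Theorem 5 (Failure of Gaussian calibration).** *Assume (K), (S), (H), $k_3\ne0$ and $N/\ell^3\to0$. If $\hat t$ is replaced by $t_G$, the coverage at $p^\flat_\lambda$ tends to zero.*

*Remark 1.* Some condition like $N\gtrsim\ell$ is needed for studentization to make sense. Under $p_\lambda^\flat$ there are at least $ch^{-d}$ disjoint kernel windows centered in $S$, each empty with probability at least $e^{-CN}$. These events are negatively correlated. If $N\le c'\ell$ with $c'$ small, Chebyshev's inequality shows that, with probability tending to one, $\hat p=\hat\sigma=0$ somewhere in $S$.

## 5. Discussion

We have found the range of density levels and bandwidths, within (H), on which the variable-width band is uniformly asymptotically exact. We close with three comments.

- **Cost of overcoverage.** Below the threshold the coverage can tend to one, but Theorem 1 shows that the critical value keeps its first-order size.
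- **Kernels and bandwidths.** Our proofs use compact support and a nonrandom bandwidth. They do not cover the Gaussian kernel or cross-validation, so they do not explain the finite-sample undercoverage that Cheng and Chen report.
- **Rates.** We obtain limits of the coverage probability. We do not claim a rate of convergence to those limits.

## Appendix A. Reduction to a Poisson Process

We work with an arbitrary sequence $p=p_n$, which gives uniformity over $\mathcal P_n$. All arguments also apply along subsequences. Constants $c,C$ do not depend on $n$ or on location, and $n$ is taken large. Under (H), $h^{-d}\le n$ and $\ell\asymp\log n$.

After rescaling $K$ and $h$, we may assume that $M$ is supported in the unit ball. This changes neither the band nor $v_M/N^2$. Write $\nu f=\int f\,d\nu$, and put
$$\mathcal S=S/h,\quad M_y=M(\cdot-y),\quad \mu(dy)=nh^dp(hy)\,dy,\quad \hat\mu=\sum_k\delta_{X_k/h},\quad m_x=\mu(B(x,6)).$$
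Let $\mathcal Q$ be the compact set of probability densities on $B(0,6)$ that are polynomials of degree at most three. We use two conditions, both uniform in $x\in\mathcal S$.

- **(R)** We have $cN\le m_x\le Cnh^d$ and $\mu(B(x,7))\le Cm_x$. On $B(0,6)$, the density of $\mu(x+\cdot)/m_x$ is within $o(1)$ of $\mathcal Q$ in the supremum norm.
- **(B)** $|\mu M_x-nh^dp(hx)|/\sqrt{m_x}=o(\ell^{-1/2})$.

**Lemma 6 (Local shape).** *If $p\in\mathcal P_n$ and $\eta\to0$, then (R) and (B) hold.*

*Proof.* Taylor's theorem and the vanishing moments give $|\mu M_x-nh^dp(hx)|\le Cnh^{d+\beta}$. The same estimate with bandwidth one gives $p\le\|M\|_\infty+C$.

On $B(0,7)$ we can write $p(hx+hu)=q(u)+O(h^\beta)$, where $q$ is a polynomial of degree at most three. Adding a constant of order $h^\beta$ makes $q$ nonnegative there, with $q(0)\ge\lambda$. Since $h^{2\beta}/\lambda^2=\eta/(N\ell)\to0$, the remainder is $o(\|q\|_\infty)$. Equivalence of norms on these polynomials now gives (R). The quantity in (B) is at most $C\sqrt{\eta/\ell}$. ∎

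We assume (R) from now on. We use three published inequalities.

- **(T1)** (Pinelis, 1994, Theorem 3.4.) Let $\zeta_k$ be independent and centered in a separable Hilbert space, with $\|\zeta_k\|\le a$ and $\sum E\|\zeta_k\|^2\le b^2$. Then $P(\|\sum\zeta_k\|\ge r)\le2\exp\{-r^2/(2b^2+2ar/3)\}$.
- **(T2)** (Bentkus, 2003.) Let $\zeta_k$ be IID centered vectors of fixed dimension whose sum has identity covariance. On convex sets, the law of the sum differs from the standard normal law by at most $C\sum E|\zeta_k|^3$.
- **(T3)** (Arratia et al., 1989, Theorem 1.) Suppose each event $A_i$ is independent of the family $\{A_j:j\notin\mathcal N_i\}$, where $i\in\mathcal N_i$. Then
$$\Big|P\Big(\bigcap_iA_i^c\Big)-e^{-\sum_iP(A_i)}\Big|\le\sum_i\sum_{j\in\mathcal N_i}P(A_i)P(A_j)+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}P(A_i\cap A_j).$$

Let $\|\cdot\|_x$ be the norm dual to the Sobolev space $H^d_0(B(x,6))$. This Sobolev space is a Banach algebra, and point masses have bounded dual norm.

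Suppose $\Xi$ is a Poisson process, or a sum of IID point masses, with mean measure $\nu$ satisfying $\nu(B(x,6))\le Cm_x$. Then (T1) gives
$$P(\|\Xi-\nu\|_x\ge r\sqrt{m_x})\le2e^{-cr^2},\qquad0\le r\le\sqrt{m_x}.\tag{2}$$
The Poisson case follows by binomial approximation.

Call a measure $\nu$ of mass $n$ *admissible* if, for a fixed $C$ and all $x\in\mathcal S$,
$$\nu(B(x,7))\le Cm_x,\qquad D_x:=\|\nu-\mu\|_x/\sqrt{m_x}\le C\sqrt\ell.\tag{3}$$
Under $P_\nu$, let $\Pi$ be a Poisson process with mean $\nu$, and set
$$T(y)=\frac{(\Pi-\nu)M_y}{\sqrt{\Pi M_y^2}},\qquad \|T\|=\sup_{\mathcal S}|T|.$$
A zero denominator counts as an exceedance of every level, with either sign.

**Lemma 7 (Coupling).** *Let $\nu$ be admissible, and let $\Xi$ be the sum of $n$ IID point masses drawn from $\nu/n$. Uniformly in $\nu$, with probability tending to one, $\Xi$ and $\Pi$ satisfy (3) with a larger constant, and $\|T\|\le C\sqrt\ell$. They can be coupled so that*
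$$\sup_{y\in\mathcal S}\Bigg|\frac{(\Xi-\nu)M_y}{\sqrt{\Xi M_y^2-(\Xi M_y)^2/n}}-T(y)\Bigg|=o_P(\ell^{-1/2}).$$

*Proof.* Partition $\mathcal S$ into $O(h^{-d})$ pieces of diameter at most $1/2$, and choose a point $x$ in each. By (R), $m_y\asymp m_x$ throughout its piece. Apply (2) on $B(x,7)$, which contains $B(y,6)$ for every $y$ in the piece, and take a union bound. This gives the second inequality in (3).

For the first inequality, apply Chernoff's bound to the union of the balls $B(y,7)$ over the piece. This union has $\nu$-mass $O(m_x)$ provided that $\nu(B(x,8))\le Cm_x$. We include this last bound, at the chosen points, in the definition of admissibility. It holds for $\mu$ by the polynomial comparison in Lemma 6, which works on any fixed ball, and it holds directly in the examples of Appendix C. It passes from $\nu$ to $\Xi$ and $\Pi$ by Chernoff's bound, since $m_x\gg\ell$.

It follows that $\Xi M_y^2$ and $\Pi M_y^2$ both equal $(1+o(1))\mu M_y^2\asymp m_y$, and that $\|T\|\le C\sqrt\ell$.

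Construct both processes from one IID sequence. With probability tending to one, they differ only through indices within $\ell\sqrt n$ of $n$. The number $j_x$ of such points in $B(x,2)$ is binomial with mean at most $C\ell m_x/\sqrt n$. Outside an event of probability $o(1/n)$:

- $j_x\le5$ if $m_x\le n^{1/4}$;
- $j_x\le C\ell(1+m_x/\sqrt n)$ otherwise.

In both cases $j_x/\sqrt{m_x}=o(\ell^{-1/2})$, and this bounds the change in the ratio up to a constant. The term $(\Xi M_y)^2/n$ changes the ratio by $O(\sqrt\ell\,h^d)$. ∎

Taking $\nu=\mu$ shows that $\hat\mu$ is admissible with probability tending to one. Under (B), the studentized estimation error is therefore $T$ under $P_\mu$, up to $o_P(\ell^{-1/2})$. Likewise, its bootstrap version is $T$ under $P_{\hat\mu}$.

## Appendix B. Exceedance Probabilities

Let $t\asymp\sqrt\ell$ and let $\nu$ be admissible. We describe positive exceedances. For negative ones, replace $M$ by $-M$.

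For a location $y$, choose small $a,b$ such that $\phi_y=a(M_y-bM_y^2)$ and $\tilde\nu=e^{\phi_y}\nu$ satisfy
$$(\tilde\nu-\nu)M_y=t\sqrt{\tilde\nu M_y^2},\qquad 2b\sqrt{\tilde\nu M_y^2}=t.\tag{4}$$
Define
$$I_\nu(y)=\nu\big(1-e^{\phi_y}+\phi_ye^{\phi_y}\big).$$

Fix $x\in\mathcal S$, and put $m=m_x$, $s=t/\sqrt m=o(1)$, $\rho=\nu/m$ and $\tilde\rho=e^{\phi_x}\rho$. For $|y-x|\le4$, define
$$F(y,\zeta)=\frac{(\zeta-\rho)M_y}{\sqrt{\zeta M_y^2}},\qquad g_\nu(y)=\frac{F(y,\tilde\rho)}s,\qquad f_y=\frac{M_y}{\sqrt{\tilde\rho M_y^2}}-\frac{s\,g_\nu(y)M_y^2}{2\tilde\rho M_y^2}.$$
Thus $g_\nu(x)=1$, and $f_y$ represents the derivative of $F(y,\cdot)$ at $\tilde\rho$. Write $G_\nu=t^2(g_\nu-1)$ and $u=t(y-x)$.

**Lemma 8 (The tilt).** *For $|y-x|\le4$, the system (4) has a unique small solution, and the following hold.*

*(a) $I_\nu(y)=t^2/2+t^2sR(y,\rho,s)$, where $R$ is smooth with bounded derivatives up to any fixed order, and*
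$$R(y,\rho,0)=\frac{\rho M_y^3}{3(\rho M_y^2)^{3/2}}.$$

*(b) $\phi_x=\theta sf_x$ with $\theta=1+O(s)$, and $g_\nu\ge-1+c$.*

*(c) $|G_\nu(y)-G_\mu(y)|\le C(s^2D_x|u|+s|u|^2)$.*

*(d) If $I_\mu(y)\ge I_\mu(x)$, then $G_\mu(y)\le-c|u|^2$.*

*Proof.* The system (4) is unchanged when $(\nu,t)$ is replaced by $(\rho,s)$. It is then smooth in $(a,b,y,\rho,s)$, with $\rho$ in the dual Sobolev space. Write $q_j=\rho M_y^j$. At $a=b=s=0$, its Jacobian in $(a,b)$ is $\operatorname{diag}(q_2,2\sqrt{q_2})$.

After translation, $\rho$ is within $o(1)$ of the compact set $\mathcal Q$, on which $q_2\ge c$. The implicit function theorem gives a unique small solution, with derivatives up to any fixed order bounded uniformly. The solution vanishes at $s=0$, so $g_\nu$ and $f_y$ are smooth in $(y,\rho,s)$ as well.

Expanding (4) gives
$$a=\frac s{\sqrt{q_2}}+\frac{s^2q_3}{2q_2^2}+O(s^3),\qquad b=\frac s{2\sqrt{q_2}}+O(s^2).$$
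Hence
$$I_\nu/m=\tfrac12a^2q_2-a^2bq_3+\tfrac13a^3q_3+O(s^4)=\tfrac12s^2+\tfrac13s^3q_3q_2^{-3/2}+O(s^4).$$
This proves (a). The second equation in (4) gives $\phi_x=\theta sf_x$, with $\theta=a\sqrt{\tilde\rho M_x^2}/s=1+O(s)$.

At $s=0$, $f_y$ equals $e_y=M_y/\sqrt{\rho M_y^2}$ and $g_\nu(y)$ equals $r(y)=\rho(e_xe_y)$. We have $r(x)=1$ and $\nabla r(x)=0$. The Hessian of $r$ at $x$ is $-\Lambda$, where $\Lambda=\rho(\nabla e_x\nabla e_x^\top)$ and gradients refer to the location index.

Every element of $\mathcal Q$ is positive almost everywhere. Taking Fourier transforms shows that two distinct translates of $M$ are linearly independent, as are $M,\partial_1M,\dots,\partial_dM$. Compactness therefore gives
$$\Lambda\succeq c\,\mathrm{Id},\qquad -1+c\le r(y)\le1-c|y-x|^2.\tag{5}$$
Since $g_\nu-r=O(s)$ in $C^2$, part (b) follows.

Put $\delta=D_x/\sqrt m=O(s)$. The function $g_\nu-g_\mu$ vanishes at $x$ and has Hessian $O(\delta)$. Its gradient at $x$ is $O(s\delta)$, because $\nabla g_\nu(x)$ vanishes at $s=0$ for every $\rho$. This proves (c).

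For (d), take $\nu=\mu$ and differentiate $F(y,e^{\phi_y}\rho)=s$ at $y=x$. This gives $s\nabla g_\mu(x)+\tilde\rho(f_x\nabla\phi_x)=0$. Therefore
$$\nabla I_\mu(x)=m\tilde\rho(\phi_x\nabla\phi_x)=-\theta t^2\nabla g_\mu(x).$$
By (a), the Hessian of $I_\mu$ is $O(t^2s)$. So $I_\mu(y)\ge I_\mu(x)$ implies $\langle\nabla g_\mu(x),y-x\rangle\le Cs|y-x|^2$. Finally,
$$g_\mu(y)=r(y)+\langle\nabla g_\mu(x),y-x\rangle+O(s|y-x|^2),$$
and (5) gives (d). ∎

Cover $\mathbb R^d$ by a grid of closed cubes of side $1/t$. A *cell* $i$ consists of a nonempty intersection $Q_i$ of a cube with $\mathcal S$, together with a sign $\varsigma_i$. By (S), the number of cells is of order $(t/h)^d$.

Using the sign of the cell, let $x_i$ minimize $I_\mu$ over $Q_i$. Write $m_i,s_i,D_i$ for the quantities at $x_i$, and put
$$\pi_i=t^{-1}e^{-I_\mu(x_i)},\qquad \Delta_i=I_\nu(x_i)-I_\mu(x_i).$$
Lemma 8(a) gives
$$\pi_i=e^{-t^2/2+o(\ell)},\qquad|\Delta_i|\le Ct^3D_i/m_i=o(\ell).\tag{6}$$

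Let $\mathcal J$ be any family of cells, ordered so that $I_\mu(x_i)$ is nondecreasing. Let $z_+$ and $z_-$ be functions whose supremum norms and Lipschitz constants are bounded, and put $z_i=z_{\varsigma_i}(x_i)$. Define
$$E_i=\{\varsigma_iT(y)>t+z_{\varsigma_i}(y)/t\text{ for some }y\in Q_i\},\qquad A_i=E_i\setminus\bigcup_{j\in\mathcal J,\ j>i,\ |x_j-x_i|\le3}E_j.$$
The ordering ensures that Lemma 8(d) applies on $Q_i$ and on every cell of the same sign that appears in the definition of $A_i$.

**Lemma 9 (One cell).** *There are numbers $H_i\in[0,C]$, not depending on $\nu$ or $z_\pm$, such that the following hold uniformly.*

*(a) $P_\nu(E_i)\le C\pi_i\exp(-\Delta_i+Cs_i^2D_i)$.*

*(b) If $D_i$ is bounded, then $P_\nu(A_i)=\pi_ie^{-\Delta_i-z_i}\{H_i+o(1)\}$.*

*(c) If cells of $\mathcal J$ with the same sign are at least $1/t$ apart, then $H_i\ge c$.*

*Proof.* Take the positive sign and $x=x_i$, and drop the index from $m,s,D$. Let $\tilde P$ be the Poisson law with mean $\tilde\nu=e^{\phi_x}\nu$. Put
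$$W=(\Pi-\tilde\nu)/\sqrt m,\qquad U=tWf_x,\qquad\xi=W(\nabla f_x).$$
The likelihood ratio $dP_\nu/d\tilde P$ equals $\exp\{-I_\nu(x)-\theta U\}$. Thus, for any event $A$,
$$P_\nu(A)=\pi_ie^{-\Delta_i}\,t\,\tilde E[e^{-\theta U};A].\tag{7}$$

**Expansion.** We have $\|\tilde\nu-\nu\|_x\le Ct\sqrt m$. By (2), $P_\nu(\|W\|_x>C_1t)\le2e^{-t^2}$ for a large constant $C_1$. This is $o(\pi_ie^{-\Delta_i})$ by (6), so we discard this event.

On its complement, expand $T(y)=\sqrt m\,F(y,\tilde\rho+W/\sqrt m)$ to get
$$T(y)=tg_\nu(y)+Wf_y+O(\|W\|_x^2/\sqrt m).$$
Consequently,
$$t\{T(y)-t\}=G_\nu(y)+U+\langle u,\xi\rangle+O\big(|u|^2\|W\|_x/t+s\|W\|_x^2\big).\tag{8}$$

**Local limit.** Under $\tilde P$, the vector $(U/t,\xi)$ has covariance $\operatorname{diag}(1,\Lambda)+O(s)$, where $\Lambda$ is computed from $\mu/m$. Write $\Pi$ as a sum of $\lceil m\rceil$ IID Poisson processes and apply (T2). The error is $O(m^{-1/2})=o(1/t)$. So, uniformly over boxes $V$ in a bounded set,
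$$t\,\tilde P\{(U,\xi)\in V\}=(2\pi)^{-1/2}\big(\mathrm{Leb}\otimes\mathcal N(0,\Lambda)\big)(V)+o(1).\tag{9}$$

Next, split $\Pi$ into two independent halves, so that $W=W_1+W_2$. If $\|W\|_x\ge r$, one half has norm at least $r/2$. Given that half, (T2) applied to the other bounds the probability that $U$ lies in any unit interval by $C/t$. With (2), this gives
$$t\,\tilde P\{U\in[j,j+1],\ \|W\|_x\ge r\}\le Ce^{-cr^2},\qquad0\le r\le C_1t.\tag{10}$$

**Part (a).** Suppose $E_i$ occurs and $r\le\|W\|_x<r+1$. By (8) and Lemma 8(c,d),
$$U\ge-C(1+s^2D+r+sr^2).$$
Summing (10) over integers $j$ and $r$ bounds $t\,\tilde E[e^{-\theta U};E_i]$ by
$$Ce^{Cs^2D}\sum_{r\ge0}e^{C(r+sr^2)-cr^2}\le Ce^{Cs^2D}.$$

**Part (b).** Let $\Omega_L=\{|U|\le L,\ |\xi|\le L\}$. For bounded $D$, the same double sum shows that the contribution of $\Omega_L^c$ tends to zero uniformly as $L\to\infty$. Within $\Omega_L$, (10) lets us assume $\|W\|_x\le r_n$, where $r_n\to\infty$ as slowly as we wish. Then (8) becomes
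$$t\{T(y)-t\}=G_\mu(y)+U+\langle u,\xi\rangle+o(1+|u|^2).$$

Lemma 8(b) rules out a negative exceedance within distance four. In the positive cells that define $A_i$, Lemma 8(d) confines exceedances to $|u|\le C(L)$. There $z_+(y)=z_i+o(1)$.

Let $Y(\xi)$ be the supremum of $G_\mu(y)+\langle u,\xi\rangle$ over $Q_i$. Let $Y'(\xi)$ be the same supremum over the later positive cells in the definition of $A_i$, with value $-\infty$ if there are none. Up to shifts of size $o(1)$ in the endpoints, $A_i$ is the event
$$z_i-Y(\xi)<U\le z_i-Y'(\xi).$$
Within $\Omega_L$, these endpoints are Lipschitz graphs with constant $C(L)$. The region can therefore be approximated, from inside and outside and uniformly in $i$, by finitely many boxes. Apply (9), integrate $e^{-U}$, and let $L\to\infty$. This proves (b) with
$$H_i=(2\pi)^{-1/2}E\big(e^{Y(\xi)}-e^{Y'(\xi)}\big)_+,\qquad\xi\sim\mathcal N(0,\Lambda).$$
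The bounds $0\le Y(\xi)\le\sqrt d\,|\xi|$ justify the last limit and give $H_i\le C$.

**Part (c).** Here $Y'(\xi)\le\sup_{|u|\ge1}(-c|u|^2+|u||\xi|)$, which is at most $-c/2$ for $|\xi|\le c/2$. Since $Y\ge0$, the claim follows. ∎

Put $\kappa=-\log(1-\alpha)$.

**Lemma 10 (All cells).** *(a) If $\sum_{\mathcal J}\pi_i=O(1)$, then, uniformly over admissible $\nu$,*
$$P_\nu\Big(\bigcap_{\mathcal J}E_i^c\Big)=\exp\Big\{-\sum_{\mathcal J}P_\nu(A_i)\Big\}+o(1).$$

*(b) Let $t$ be the $1-\alpha$ quantile of $\|T\|$ under $P_\mu$, and let $\mathcal J$ contain all cells. Then $t^2\sim2d\ell$, $\sum\pi_i=O(1)$ and $\sum\pi_iH_i\to\kappa$. Moreover, for bounded $z$,*
$$P_\mu(\|T\|\le t+z/t)=\exp(-\kappa e^{-z})+o(1).\tag{11}$$

*Proof.* (a) Considering the last $E_i$ that occurs shows that $\bigcup A_i=\bigcup E_i$. Apply (T3) with $\mathcal N_i=\{j:|x_j-x_i|\le10\}$, which has $O(t^d)$ elements.

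For $i\ne j$ with $|x_i-x_j|\le3$, the events $A_i$ and $A_j$ are disjoint. For $|x_i-x_j|>3$, the events $E_i$ and $E_j$ are independent. The error is thus at most $Ct^d\max_iP_\nu(E_i)\sum_iP_\nu(E_i)$. By Lemma 9(a) and (6), this is at most $e^{-t^2/2+o(\ell)}$.

(b) First consider any level $t\asymp\sqrt\ell$ at which $\sum\pi_i\to\infty$. Color the cubes by the parities of their coordinates. For each fixed $L$, some color contains a subfamily with total weight $\sum\pi_i\in[L,L+1]$. Part (a) and Lemma 9(b,c) give $P_\mu(\|T\|\le t)\le e^{-cL}+o(1)$. Hence this probability tends to zero.

By (6), this argument applies at level $\sqrt\ell$. With Lemma 7, it shows that the quantile $t$ is of order $\sqrt\ell$. It then shows that $\sum\pi_i=O(1)$ at the quantile. Therefore
$$P_\mu(\|T\|\le t+z/t)=\exp\Big(-e^{-z}\sum\pi_iH_i\Big)+o(1).$$
The left side is at least $1-\alpha$ for $z=0$ and at most $1-\alpha$ for $z<0$. So $\sum\pi_iH_i\to\kappa$, which proves (11). Finally, $\sum\pi_i\asymp1$ and (6) give $t^2\sim2d\ell$. ∎

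## Appendix C. Proofs of the Theorems

From now on, $t$ and $\mathcal J$ are as in Lemma 10(b). Put $w_i=\pi_iH_i$ and
$$\gamma_i^2=\frac{t^6}{9(\mu M_{x_i}^2)^3}\ \mu\Bigg[\Big(M_{x_i}^3-\frac{3\mu M_{x_i}^3}{2\mu M_{x_i}^2}M_{x_i}^2\Big)^2\Bigg].$$
By (R) and compactness of $\mathcal Q$, we have $\gamma_i\asymp t^3/m_i$. For a standard normal $Z$ and $L\ge2$, define
$$\Gamma_L=\frac{\sum w_iE(e^{\gamma_iZ}\wedge L)}{\sum w_i},\qquad\Gamma=\frac{\sum w_ie^{\gamma_i^2/2}}{\sum w_i}.$$
Since $(e^a\wedge2)+e^{-a}\ge2$ for $a\ge0$, symmetry of $Z$ gives $1\le\Gamma_L\le L$.

**Lemma 11 (The bootstrap quantile).** *Assume (R) and (B). For every fixed $L\ge2$,*
$$t(\hat t-t)\ge\log\Gamma_L-o_P(1),\qquad\mathsf C_n(p)\ge(1-\alpha)^{1/\Gamma_L}-o(1).$$
*If $\max_i\gamma_i=O(1)$, then $t(\hat t-t)=\log\Gamma+o_P(1)$ and $\mathsf C_n(p)=(1-\alpha)^{1/\Gamma}+o(1)$.*

*Proof.* Take $\nu=\hat\mu$, and work on the event that it is admissible. Set $\Delta_i=0$ off this event. For the positive sign, the derivative of $R(x,\rho,0)$ in $\rho$ is represented by
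$$\psi=\tfrac13q_2^{-3/2}\Big(M_x^3-\frac{3q_3}{2q_2}M_x^2\Big),\qquad q_j=\rho M_x^j.$$
Let $\psi_i$ be this function at $x=x_i$ and $\rho=\mu/m_i$. Lemma 8(a) gives
$$\frac{\Delta_i}{\gamma_i}=\varsigma_i\frac{(\hat\mu-\mu)\psi_i}{\sqrt{\mu\psi_i^2}}+O(s_iD_i).$$
The remainder is $o_P(1)$ by (2), uniformly in $i$.

If $|x_i-x_j|>2$, then $\psi_i$ and $\psi_j$ have disjoint supports, and the leading terms have covariance $O(h^d)$. By (T2), the joint distribution function of $(\Delta_i/\gamma_i,\Delta_j/\gamma_j)$ approaches that of two independent standard normals, uniformly over such pairs. The remaining pairs have total weight $\sum w_iw_j\le Ct^d\max w_i\to0$.

Now apply Chebyshev's inequality to the bounded monotone functions $e^{-\Delta_i}\wedge L$ of these variables:
$$\sum w_i(e^{-\Delta_i}\wedge L)=\kappa\Gamma_L+o_P(1).\tag{12}$$

Take $z_\pm\equiv z$, and apply Lemma 9(b) to the cells with $D_i\le L'$. This gives
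$$\sum P_{\hat\mu}(A_i)\ge e^{-z}\sum w_i(e^{-\Delta_i}\wedge L)-CL\sum\pi_i1\{D_i>L'\}-o(1).$$
By (2), the last sum has expectation at most $Ce^{-cL'^2}$. Letting $L'\to\infty$ and using (12), we obtain
$$\sum P_{\hat\mu}(A_i)\ge\kappa\Gamma_Le^{-z}-o_P(1).\tag{13}$$

Suppose now that $\max\gamma_i=O(1)$, so that $|\Delta_i|\le CD_i$. By Lemma 9(a), the cells with $D_i>L'$ contribute at most $C\sum\pi_ie^{CD_i}1\{D_i>L'\}$. By (2), its expectation on the admissible event tends to zero uniformly as $L'\to\infty$. On the other cells, the truncation in (12) is inactive for large $L$. Also $\Gamma_L\to\Gamma$ uniformly as $L\to\infty$. Hence
$$\sum P_{\hat\mu}(A_i)=\kappa\Gamma e^{-z}+o_P(1).\tag{14}$$

Lemmas 7 and 10(a) turn (13) and (14) into the assertions about $\hat t$. These compare $\hat t$ with nonrandom levels to accuracy $o_P(1/t)$. The coverage assertions therefore follow from (B), Lemma 7 and (11), with no need for independence between $\hat t$ and the estimator. ∎

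**Proof of Theorem 1.** Lemma 6 gives (R) and (B). The first assertion follows from Lemma 11 and $\Gamma_2\ge1$. If $N/\ell^{3/2}\to\infty$, then $\max\gamma_i\le Ct^3/N\to0$. So $\Gamma\to1$, and (1) follows.

Lemma 11 also gives $\hat t\ge t-o_P(1)$. For the other direction, apply Lemma 9(a) and (6) at level $(1+\varepsilon)t$. A union bound shows that the exceedance probability under $P_{\hat\mu}$ is at most $\exp\{d\ell-(1+\varepsilon)^2d\ell+o(\ell)\}\to0$. With Lemma 7, this gives $\hat t/\sqrt{2d\ell}\to1$. ∎

**Proof of Theorem 2.** (a) Near $\mathcal S$, $\mu$ is $N$ times Lebesgue measure, so (R) and (B) hold. For every cell,
$$\gamma_i^2/2=t^6v_M/(2N^2)\to4d^3v_M/c_0^2.$$
For $c_0>0$, Lemma 11 gives the limit. For $c_0=0$, we have $\Gamma_L\to L/2$ for each $L$, so the coverage tends to one.

(b) The choice of $\lambda_0$ gives $\lambda\le p(0)/4$, so (S) holds. Since $\lambda\ge1/n$, we have $1-|x|^2\ge c/\ell$ on $S$. Hence $|\nabla\log p|\le C\ell^2$ within distance $8h$ of $S$.

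On $B(x,8)$, the density of $\mu$ is therefore $(1+o(1))N_x$, where $N_x=nh^dp(hx)\ge N$. This gives (R) and
$$\gamma_i^2=(1+o(1))\,t^6v_M/N_{x_i}^2.$$
The fourth derivatives of $p$ are bounded, so the quantity in (B) is $O(nh^{d+4}/\sqrt N)=o(\ell^{-1/2})$. The case $c_0=\infty$ now follows from Lemma 11.

Suppose $c_0<\infty$, and put
$$\omega=\frac{t^3|k_3|}{3k_2^{3/2}\sqrt N}\ge c\ell^{3/4}.$$
Lemma 8(a) gives
$$\pi_i=t^{-1}\exp\Big\{-\frac{t^2}2-\omega\sqrt{N/N_{x_i}}\,\big(\varsigma_i\operatorname{sign}k_3+o(1)\big)\Big\}.\tag{15}$$
Fix $\varepsilon\in(0,1)$. The shell $\{\lambda\le p\le(1+\varepsilon)\lambda\}$ has volume at least $c_\varepsilon\ell^{-2}$. So a fraction at least $c_\varepsilon\ell^{-2}$ of the cells have both $N_{x_i}\le(1+2\varepsilon)N$ and $\varsigma_ik_3<0$.

Compare with these cells in (15), and use $\sum\pi_i=O(1)$. The cells with $N_{x_i}\ge(1+3\varepsilon)N$ then have total weight at most $C_\varepsilon\ell^2e^{-c_\varepsilon\omega}\to0$. Thus the weights $w_i$ concentrate where $N_{x_i}/N\to1$. The conclusion follows as in (a). ∎

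**Proof of Theorem 3.** Define $\mu$, $t$ and the cells from $p^\flat_{2\lambda}$. Choose a frequency $\varpi$ such that $a_0=\int M(u)\cos(\varpi u_1)\,du\ne1$. For fixed $b_0>0$, define $\varepsilon_n$ by
$$\varepsilon_n(a_0-1)\sqrt{2N/k_2}=b_0/t.$$
For a phase $\varphi$, let
$$p_\varphi(x)=2\lambda\chi(x)\{1+\varepsilon_n\cos(\varpi x_1/h+\varphi)\}+c_\varphi p_1(x),$$
where $c_\varphi\in[0,1]$ makes the integral one.

The oscillating term has Hölder constant at most $C\lambda|\varepsilon_n|h^{-\beta}\le Cb_0/\sqrt\eta$. If $\liminf\eta>0$, then $p_\varphi\in\mathcal P_n$ for some fixed $b_0>0$ and all large $n$. If $\eta\to\infty$, this holds for every fixed $b_0$.

The mean measure $\nu_\varphi$ of the rescaled sample is admissible, with $D_x=O(1/t)$. So the distances $D_i$ between $\hat\mu$ and $\mu$ still have the tails in (2), with different constants. Since $\max\gamma_i\to0$, (6) and the truncation leading to (14) give $\sum P_{\hat\mu}(A_i)=\kappa e^{-z}+o_P(1)$. Hence $\hat t=t+o_P(1/t)$.

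By Lemma 7, the studentized estimation error is
$$T(y)+b_0\cos(\varpi y_1+\varphi)/t+o_P(1/t),$$
with $T$ distributed under $P_{\nu_\varphi}$. Apply Lemmas 9(b) and 10(a) with $\nu=\nu_\varphi$, for which $\Delta_i=o(1)$, and with $z_\pm(y)=z\mp b_0\cos(\varpi y_1+\varphi)$. Letting $z\to0$ gives, uniformly in $\varphi$,
$$\mathsf C_n(p_\varphi)=\exp\Big\{-\sum_iw_i\,e^{\varsigma_ib_0\cos(\varpi x_{i1}+\varphi)}\Big\}+o(1).$$

The average of the sum over $\varphi$ is $J(b_0)\sum w_i$, where
$$J(b_0)=\frac1{2\pi}\int_0^{2\pi}e^{b_0\cos\varphi}\,d\varphi>1.$$
Some phase therefore gives coverage at most $(1-\alpha)^{J(b_0)}+o(1)$. Since $J(b_0)\to\infty$ as $b_0\to\infty$, both assertions follow. ∎

**Proof of Theorem 4.** Sufficiency is Theorem 1. If $N/\ell^{3/2}$ does not tend to infinity, Theorem 2(a) contradicts (1) along a subsequence. If it does but $\eta\not\to0$, Theorem 3 contradicts (1) along a subsequence. The last assertion follows from $N\asymp\lambda h^{-4}$ and $\eta\asymp h^{2\delta_0}\ell/\lambda$. ∎

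**Proof of Theorem 5.** For the flat density, (15) holds with $N_{x_i}=N$, and now $\omega\to\infty$. Since $\sum\pi_i=O(1)$, it follows that $h^{-d}t^{d-1}e^{-t^2/2}\to0$.

The smooth unit-variance field $\mathbb G$ satisfies $P(\sup_Q|\mathbb G|>r)\le Cr^{d-1}e^{-r^2/2}$ on each unit cube $Q$, for $r\ge1$ (Piterbarg, 1996, Theorem 8.1). A union bound gives $t_G\le t-z/t$ eventually, for every fixed $z>0$. By Lemma 7 and (11), the coverage is at most $\exp(-\kappa e^z)+o(1)$. Let $z\to\infty$. ∎
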